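# ON THE CHOICE OF CONE INTERSECTIONS IN MLADINEO'S ALGORITHM FOR THE GLOBAL MAXIMUM

Claude

*Autonomous unpublished manuscript*

Mladineo's algorithm locates the peaks of an envelope of cones of slope $K$ by solving $N$ linear equations and a quadratic, and keeping the larger root. We show that a peak can be the smaller root, and determine when. Let the objective have Lipschitz constant $L<K$ on a box. In two variables the published procedure always finds the highest peak if and only if $K\ge\sqrt5\,L$, and if $K<\sqrt2\,L$ it can stop with a wrong maximum. In three or more variables it misses the highest peak on suitable boxes, however large $K/L$ is. The highest peak is nevertheless not needed: the error bound remains valid if every intersection whose Jacobian falls below a threshold, depending only on $N$ and $L/K$, is ignored. It follows that the published procedure gives correct answers once $K/L$ exceeds a constant depending only on $N$.

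*Key words:* Global Maximum, Lipschitz Optimization, Cone Intersections.

## 1. Introduction

The method of Pijavskii [8] and Shubert [9] maximizes a Lipschitz function by repeatedly sampling under the highest point of an envelope of cones. Mladineo [7] made it computable in several variables. Her Theorem 3.1 says that each relative maximum of the envelope solves $N$ linear equations and a quadratic, and is the higher of the two solutions. Her procedure stores only that solution. We ask whether this is the right one, and which intersections the search really needs.

The last clause of that theorem turns out to be false, and the procedure can return a wrong answer even for a smooth concave function. Testing both roots repairs it. Our main results are the exact margin in $K$ that makes the larger root right in the plane (Theorem 3.2), and a proof that ill-conditioned intersections may be omitted in any dimension, even when one of them is the highest peak (Theorem 4.2).

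Jaumard, Herrmann and Ribault [6] reduced the number of intersections computed at each step; that report is known to us only from its abstract. Bouttier, Cesari, Ducoffe and Gerchinovitz [2] bounded the number of evaluations when the envelope is maximized exactly or to a prescribed tolerance. Theorem 4.2 assumes no such tolerance. The cone equations also occur in satellite positioning, where it is known that both roots can be genuine, depending on the slope of the plane through the cone vertices [1, 5]. What Theorem 3.1 below adds is which root is the peak. Ill-conditioned peaks are analogous to the slivers of mesh generation [4], and the tilting argument in Section 4 is borrowed from the Alexandrov–Bakelman–Pucci estimate [3].

Section 2 states the procedure. Section 3 settles the choice of root, Section 4 treats the correctness of the final answer, and Section 5 works through an example.

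## 2. The sampling rule and the procedure

Let $I^N=\{x\mid A_i\le x^i\le B_i\}$, where $A_i<B_i$, and suppose that
$$|f(x)-f(y)|\le L\|x-y\|\quad\text{on } I^N,\qquad 0<L<K .$$
Given sample points $x_0,\dots,x_n$, put
$$g_i(x)=f(x_i)+K\|x-x_i\|,\qquad F_n=\min_{i\le n}g_i,\qquad M_n=\max F_n,$$
and let $\phi=\max f$ and $\phi_n=\max_{i\le n}f(x_i)$. The *surface* is the graph of $F_n$ over $I^N$. Cone $i$ is *active* at $x$ if $g_i(x)=F_n(x)$. The *sampling rule* takes $x_{n+1}$ with $F_n(x_{n+1})=M_n$. Dividing $f$ by $K$, we take $K=1$ in all computations until Section 5.

A *system* consists of a face $G$ of $I^N$ of dimension $k$, $0\le k\le N$, and a set $S$ of $k+1$ indices. Put
$$q_i(x,z)=\|x-x_i\|^2-(z-f(x_i))^2 .$$
The system has $N$ linear equations: $N-k$ of them define the affine hull of $G$, and $k$ say that the $q_i$, $i\in S$, are equal. Its quadratic equation says that their common value is zero.

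If a solution lies on the surface, all cones of $S$ are active there. Indeed, $F_n(x)\ge f(x_i)-L\|x-x_i\|$ excludes the lower halves of the double cones. Note also that at a sample point only its own cone is active.

The *larger-root procedure* of [7, Section 3] considers the systems whose linear equations define a line on which $z$ is not constant. From each it takes the solution with larger $z$, or the only solution if there is just one, and *lists* it if it lies on the surface. The surface points over the vertices of $I^N$ are always listed. Let $\tilde M_n$ be the greatest listed height. The next sample is taken under a listed point of that height, and the procedure stops when $\tilde M_n-\phi_n<\varepsilon$.

Since [7] describes the list as consisting of points of the current surface, we drop a point when a later cone passes below it. The example of Section 5 does not depend on this reading.

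## 3. The choice of root

Let $p\in G$ be a point other than a sample point, and let $T$ be the subspace parallel to $G$. Write $\rho_i=\|p-x_i\|$, and let $u_i$ be the projection on $T$ of the unit vector $(p-x_i)/\rho_i$.

The *Jacobian* $\Delta$ of a solution $(p,z)$ on the surface is the absolute value of the determinant of the matrix $J$ with rows $(-u_i,1)$, $i\in S$. It equals $k!$ times the volume of the simplex with vertices $u_i$. For $k=0$ we put $\Delta=1$.

**Proposition 3.1.** *Let $k\ge1$, and let $p$ be a relative maximum of $F_n$ on $G$, lying in the relative interior of $G$. Then there is a set $S$ of $k+1$ active cones with $\Delta>0$ and $0\in\operatorname{conv}\{u_i\mid i\in S\}$.*

**Proof.** A sample point is a strict relative minimum, so $p$ is not one. Suppose $0$ is not interior, in $T$, to the convex hull of the active $u_i$. Then some unit vector $d\in T$ has $\langle u_i,d\rangle\ge0$ for all of them. Hence $\|p+td-x_i\|^2\ge\rho_i^2+t^2$ for $t>0$, and $F_n$ increases along $d$, a contradiction. Now triangulate the convex hull and take a simplex containing $0$. ∎

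**Proposition 3.2.** *Let $(p,z)$ be a solution on the surface with $k\ge1$ and $\Delta>0$. Define $(\xi,\zeta)\in T\times R$ by*
$$\zeta-\langle u_i,\xi\rangle=1/\rho_i,\qquad i\in S. \tag{1}$$
*Then the linear equations define the line $(p,z)+t(\xi,\zeta)$, and on this line the quadratic is*
$$(\|\xi\|^2-\zeta^2)t^2-2t=0. \tag{2}$$
*In particular, the system has at most two solutions.*

**Proof.** Since $z-f(x_i)=\rho_i$, for $\xi'\in T$ we have
$$q_i(p+\xi',z+\zeta')=\|\xi'\|^2-\zeta'^2-2\rho_i(\zeta'-\langle u_i,\xi'\rangle).$$
These values agree exactly when $\rho_i(\zeta'-\langle u_i,\xi'\rangle)$ has a common value $t$. As $J$ is invertible, this means $(\xi',\zeta')=t(\xi,\zeta)$. ∎

**Theorem 3.1.** *Let $p$ and $S$ be as in Proposition 3.1. There is a unique $w\in T$ with*
$$f(x_i)-f(x_j)=\langle w,x_i-x_j\rangle,\qquad i,j\in S.$$
*The linear equations define a line on which $z$ is not constant. The peak is the larger root if $\|w\|<K$, the only root if $\|w\|=K$, and the smaller root if $\|w\|>K$.*

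**Proof.** Averaging (1) with weights that sum the $u_i$ to zero gives $\zeta>0$. For any $w\in T$,
$$\rho_i(1-\langle u_i,w\rangle)=z-f(x_i)+\langle w,x_i-p\rangle .$$
So $w$ has the stated property exactly when $(w,1)$ is a multiple of $(\xi,\zeta)$, that is, when $w=\xi/\zeta$. By (2) there is no second root if $\|w\|=1$. Otherwise the second root has height
$$z+\frac{2}{\zeta(\|w\|^2-1)} .\qquad ∎$$

For $N=1$ we have $\|w\|\le L$, so the larger root is always right. For $N=2$, take the values $0,0,\frac34$ at $(-1,0),(1,0),(0,\frac12)$. Then $w=(0,\frac32)$. The peak is at $(0,0.225)$, with height $1.025$, while the larger root is at $(0,1.875)$, with height $2.125$.

**Theorem 3.2.** *Let $N=2$. If $K\ge\sqrt5\,L$, every relative maximum of $F_n$ is listed, so the larger-root procedure follows the sampling rule. If $K<\sqrt5\,L$, there are a function on a square and a starting point for which $\tilde M_2<M_2$.*

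**Proof.** Let $L\le1/\sqrt5$, and suppose a relative maximum $p$ is not listed. It lies in the relative interior of an edge or of $I^2$, and Theorem 3.1 gives $e=\|w\|>1$.

Take polar coordinates $(\rho,\psi)$ about $p$, with the axis along $w$. By (1), the sample points of $S$ lie on the hyperbola branch $\rho(1+e\cos\psi)=1/\zeta$. With $t=\tan(\psi/2)$, this branch is
$$\frac{(1-t^2,\;2t)}{\zeta\,[(e+1)-(e-1)t^2]},\qquad (e-1)t^2<e+1 .$$
The chord joining the sample points with parameters $a\ne b$ is parallel to $(-(a+b),C)$, where
$$C=(e+1)+(e-1)ab,\qquad 0<C<2(e+1).$$
The values of $f$ at its ends differ by $e$ times the difference of the first coordinates. The Lipschitz condition therefore gives $(5e^2-1)(a+b)^2\le C^2$, and so
$$2e\,|a+b|<C .$$
Since $C<4e$, we have $|a+b|<2$. This gives $ab<1$, hence $C<2e$, and finally
$$|a+b|<1. \tag{3}$$

Suppose $p$ is interior, and order the three angles as $-\pi<\psi_1<\psi_2<\psi_3<\pi$. Since $0\in\operatorname{conv}\{u_i\}$, we have $\psi_3-\psi_1\ge\pi$. Thus $t_3>0$ and $t_1\le-1/t_3$, so
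$$(t_3+t_2)-(t_2+t_1)\ge2,$$
contrary to (3).

Suppose $p$ is on an edge. Then $w$ is parallel to the edge, and we may take both angles in $[0,\pi)$. Since $0\in\operatorname{conv}\{u_i\}$, one of them is at least $\pi/2$. The two parameters then have sum at least $1$, again contrary to (3).

Now let $L>1/\sqrt5$, and choose $\frac12<h<\frac35$ with $2h/\sqrt5\le L$. On $[0,1]\times[-\frac12,\frac12]$ take
$$x_0=(1,0),\qquad f(x)=\frac{2h}{\sqrt5}\|x-x_0\| .$$
The next two samples are the corners $(0,\pm\frac12)$, where $f=h$. Their cones are equal only on the horizontal axis, where they exceed $1\ge g_0$. So three cones are never active together, and all listed points are on the boundary.

On the right edge, $F_2\le\frac12$. On the top and bottom edges, $F_2\le h+0.4<1$ where $x^1\le0.4$, and $F_2\le g_0<1$ elsewhere. On each half of the left edge, moving outward from the origin, $g_0$ increases from $1$ and the corner's cone decreases to $h$. They cross once, at a relative maximum on the edge of height greater than $1$. There $\|w\|=2h>1$, so the crossing is not listed. Hence $\tilde M_2<1<M_2$. ∎

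**Theorem 3.3.** *Let $N\ge3$. For every ratio $K/L>1$ there are a box, a starting point and a linear function for which the larger-root procedure has $\tilde M_1<M_1$.*

**Proof.** Put $a=1+L$, and take $I^N=[0,a]\times[0,1]\times[0,\omega]^{N-2}$ with $\omega$ small. Start at $x_0=0$, so that $x_1$ is the opposite vertex. Let
$$p=(a,0,\omega/2,0,\dots,0),\qquad h=\|p\|-\|p-x_1\|,\qquad f(x)=h\,\frac{\langle x,x_1\rangle}{\|x_1\|^2}.$$
Since $h\to L$ as $\omega\to0$ and $\|x_1\|>\sqrt2$, the slope of $f$ is less than $L$. Both cones are active at $p$.

With two cones, only systems with $k\le1$ occur. Along an edge of length $\omega$, $g_0$ increases strictly and $g_1$ decreases strictly. A crossing inside such an edge is thus a relative maximum on it, with $\|w\|=h/\omega>1$, and is not listed. So a listed point has the form $x=(a-s,y,x'')$, where $x''$ has, say, $j$ coordinates equal to $\omega$ and the rest zero.

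Suppose $F_1(x)\ge F_1(p)$. Then $\|x\|\ge\|p\|$ and $\|x-x_1\|\ge\|p-x_1\|$, that is,
$$y^2-s(2a-s)\ge(\tfrac14-j)\omega^2,\qquad s^2-y(2-y)\ge(j-\tfrac34)\omega^2. \tag{4}$$
Adding these gives $s(a-s)+y(1-y)\le\omega^2/4$. So each of $s,y$ is within $\omega^2/2$ of an end of its range. The first inequality excludes $s$ near $a$, because $a>1$. The second then excludes $y$ near $1$.

Both left sides in (4) are therefore at most $\omega^4/4$, while one right side is at least $\omega^2/4$. This contradiction shows that $\tilde M_1<F_1(p)\le M_1$. ∎

## 4. Effectiveness of the procedure

The stopping rule is justified as long as $\tilde M_n\ge\phi$. We first show that this can fail when $K$ is close to $L$.

**Theorem 4.1.** *Let $N\ge2$ and $L<K<\sqrt2\,L$. There is $c>0$ such that, for every $\varepsilon>0$, the larger-root procedure stops at a step $n\le1$ with error $c$, for a suitable box, function and starting point. For $N=2$ the box is the unit square and the function does not depend on $\varepsilon$.*

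**Proof.** Choose $1<D<\sqrt2\,L$, and take $I^N=[0,1]^2\times[0,\omega]^{N-2}$ with $\omega\sqrt N<\varepsilon$. Writing $x'=(x^1,x^2)$, put
$$f(x)=\min\{L\|x'\|,\;L\|x'-(1,1)\|-D\}.$$
Its maximum $c$ is positive and independent of $\omega$. Start at $x_0=0$. Then $x_1$ is the opposite vertex, $f(x_0)=0$ and $f(x_1)=-D$.

As in the last proof, a crossing inside an edge parallel to one of the first two axes is a relative maximum on that edge. It has $\|w\|=D>1$ and is not listed. At every other point of an edge, $x'$ is a corner of the unit square. There $f\le0$ and $F_1\le\omega\sqrt N$. So the procedure stops with the estimate $0$, even if it also evaluates $f$ under the highest listed point. ∎

In the other direction, a great many peaks may safely be lost. Put
$$\delta=1-\frac LK,\qquad \eta=\frac{\delta}{100},\qquad Q=\Big(\frac{21}{\delta}\Big)^N,\qquad \tau=\frac1{2Q^{N+1}}\Big(\frac{2\eta}{3\sqrt N}\Big)^N .$$

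**Theorem 4.2.** *Consider any procedure whose list at each step is a finite set of points of the surface, including every solution on the surface with $\Delta\ge\tau$. Suppose it samples under a highest listed point, of height $\tilde M_n$. Then, on every box and from every starting point,*
$$\tilde M_n\ \ge\ H_n:=\max_{I^N}\,[(1-\eta)F_n+\eta f]\ \ge\ \phi\qquad\text{for all } n .$$
*The test $\tilde M_n-\phi_n<\varepsilon$ is met after finitely many steps, and then $\phi-\phi_n<\varepsilon$.*

**Proof.** The numbers $H_n$ are non-increasing, and $H_n\ge\phi$ because $F_n\ge f$. Assume inductively that $\tilde M_j\ge H_j$ for $j<n$. Then, for $i<j\le n$,
$$\|x_j-x_i\|\ge\tilde M_{j-1}-f(x_i)\ge H_n-f(x_i). \tag{5}$$

Let $H_n$ be attained at $y$. A sample point is a strict relative minimum of $(1-\eta)F_n+\eta f$, so $y$ is not one. Hence $r=F_n(y)-f(y)>0$. We have $H_n=F_n(y)-\eta r$, and the choice of $y$ gives
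$$F_n(x)\le F_n(y)+\frac{\eta}{1-\eta}\|x-y\|. \tag{6}$$
Let $B=\{x\in I^N\mid\|x-y\|\le r/8\}$.

*At most $Q$ cones are active on $B$.* If cone $i$ is active somewhere in $B$, then
$$F_n(y)\le g_i(y)\le F_n(y)+r/4 .$$
With $d_i=\|x_i-y\|$ we also have $\delta d_i\le g_i(y)-f(y)\le2d_i$. Therefore
$$\frac r2\le d_i\le\frac{5r}{4\delta},\qquad H_n-f(x_i)\ge d_i-\frac r4-\eta r\ge\frac r8 .$$
By (5), these sample points are at least $r/8$ apart. Comparing volumes, their number is at most $(1+20/\delta)^N\le Q$. Their distances from the points of $B$ are positive and at most $11r/(8\delta)$.

*Every small tilt gives a high solution.* For $v$ in the cube $W=[-\eta/\sqrt N,\eta/\sqrt N]^N$, put
$$P(x)=\langle v,x-y\rangle+\frac{\delta}{4r}\|x-y\|^2 ,$$
and let $p$ maximize $F_n-P$ on $B$. Where $\|x-y\|=r/8$, (6) gives
$$F_n(x)-P(x)-F_n(y)\le\frac r8\Big(\frac{\eta}{1-\eta}+\eta-\frac{\delta}{32}\Big)<0 .$$
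Thus $\|p-y\|<r/8$. Moreover,
$$F_n(p)\ge F_n(y)+P(p)\ge F_n(y)-\eta r/8\ge H_n .$$
If $p$ is a vertex of $I^N$, it is listed and the induction step is complete. Otherwise $p$ is in the relative interior of a face $G$ of dimension $k\ge1$. Let $b$ be the projection on $T$ of
$$\nabla P(p)=v+\frac{\delta}{2r}(p-y),$$
so that $\|b\|<\frac12$.

We claim that $b$ is interior, in $T$, to the convex hull of the active $u_i$. If not, some unit vector $d\in T$ has $\langle u_i-b,d\rangle\ge0$ for every active $i$. This number is the derivative of $g_i-P$ along $d$. When it is zero, $|\langle u_i,d\rangle|<\frac12$, and the second derivative is
$$\frac{1-\langle u_i,d\rangle^2}{\rho_i}-\frac{\delta}{2r}\ge\Big(\frac6{11}-\frac12\Big)\frac{\delta}{r}>0 .$$
So every active $g_i-P$ increases strictly along $d$ near $p$, contrary to the choice of $p$.

It follows that $b$ lies in a nondegenerate simplex spanned by the $u_i$ of some set $S$ of $k+1$ active cones. Thus $(p,F_n(p))$ solves the system $(G,S)$, with $\Delta>0$ and height at least $H_n$.

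*One of these solutions has $\Delta\ge\tau$.* There are $3^N$ faces, and at most $Q^{N+1}$ sets $S$ for each. By Proposition 3.2, at most $2\cdot3^NQ^{N+1}$ triples $(G,S,p)$ arise as $v$ ranges over $W$.

For a fixed triple, the projection of $v$ on the coordinate subspace $T$ lies in a fixed translate of a simplex of volume $\Delta/k!$. Such $v$ occupy at most the fraction $\Delta\,(\sqrt N/(2\eta))^N$ of $W$. These sets cover $W$, so some triple has $\Delta\ge\tau$. Its point is listed, and $\tilde M_n\ge H_n$.

Finally, until the test is met, (5) gives
$$\|x_j-x_i\|\ge\max\{\varepsilon,\ \phi-f(x_i)\},\qquad i<j. \tag{7}$$
Only finitely many such points fit in $I^N$. At the end, $\phi-\phi_n\le\tilde M_n-\phi_n<\varepsilon$. ∎

Inequality (7) is the separation from which the evaluation bounds of [2] are derived for the exact rule. The same packing argument therefore applies here.

For $N\ge3$ the threshold must depend on $L/K$. In the proof of Theorem 3.3, every solution on the surface of height at least $F_1(p)$ lies inside a short edge, at distance at least $1$ from both samples. It therefore has $\Delta\le\omega$. Omitting these solutions gives $\tilde M_1<M_1$. But the function $\min\{L'\|x\|,\,h+L'\|x-x_1\|\}$ takes the same two sampled values, and its maximum tends to $M_1$ as $L'\to1$.

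**Theorem 4.3.** *Let $\tau_N$ be the value of $\tau$ for $\delta=\frac12$. If*
$$\frac LK\le\frac{\tau_N}{8(2N+2)^{(N+1)/2}},$$
*then, on every box and from every starting point, the larger-root procedure has $\tilde M_n\ge\phi$ at every step, and it stops with error less than $\varepsilon$.*

**Proof.** The function $f$ also has Lipschitz constant $\frac12$. By Theorem 4.2, it suffices to show that every solution on the surface with $k\ge1$ and $\Delta\ge\tau_N$ is listed.

Fix $j\in S$. For $i\in S$,
$$|\rho_i-\rho_j|=|f(x_i)-f(x_j)|\le L(\rho_i+\rho_j),$$
so $|\rho_j/\rho_i-1|\le4L$. The singular values of $J$ are at most $\sqrt{2N+2}$, and their product is $\Delta$. Hence $\|J^{-1}\|\le(2N+2)^{N/2}/\tau_N$. Since $J$ maps $(0,1)$ to the vector of ones, (1) gives
$$\|\rho_j(\xi,\zeta)-(0,1)\|\le4L\sqrt{N+1}\;\|J^{-1}\|<\tfrac12 .$$
Thus $\|\xi\|<\zeta$, and by (2) the second root is the lower one. ∎

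These constants are very small, and we have not tried to optimize them. In the plane, Theorems 3.2 and 4.1 place the least ratio $K/L$ that guarantees a correct final answer between $\sqrt2$ and $\sqrt5$. We have not determined it, nor whether the corresponding ratio stays bounded as $N$ grows.

## 5. A numerical example

On the unit square, the smooth concave function
$$f(x,y)=-\sqrt{(x+y-0.2)^2+0.0001}$$
has maximum $-0.01$. Both partial derivatives are less than $1$ in absolute value, so the recipe of [7, Section 5] gives $K=\sqrt2$. Start at $x_0=(0,0)$. Then $x_1=(1,1)$, and
$$D=\frac{f(x_0)-f(x_1)}K=1.1312 .$$
On the line $y=0$, the two roots occur at
$$x=\frac{1-D^2/2}{1+D}\qquad\text{and}\qquad x=\frac{1-D^2/2}{1-D}.$$
The line $x=0$ is symmetric, and the cones do not cross on the other two edges. Table 5.1 shows the result.

**Table 5.1**

| Point | Height | Type | Listed |
|---|---|---|---|
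| $(-2.745,0)$, $(0,-2.745)$ | $3.6817$ | larger root, outside the square | no |
| $(0.169,0)$, $(0,0.169)$ | $0.0388$ | smaller root, peak | no |
| $(0,0)$ | $-0.2002$ | vertex | yes |
| $(1,0)$, $(0,1)$ | $-0.3858$ | vertex | yes |
| $(1,1)$ | $-1.8000$ | vertex | yes |

Thus $\tilde M_1=\phi_1$. Whatever the tolerance, the procedure reports $-0.2002$ as the maximum.

If points undercut by later cones were left on the list, the corners $(1,0)$ and $(0,1)$ would be sampled next. Put $b=(f(1,0)-f(x_1))/K=0.7071$. If the cone at either corner is active at distance $s$ from that corner, then $b+s\le\sqrt{1+s^2}$. Its height there is at most
$$f(x_0)+K\Big(\frac{1+b^2}{2b}-D\Big)<f(x_0).$$
So no higher point is listed, and the same wrong answer is returned two steps later. When both roots are tested, the peaks at height $0.0388$ are listed, and Theorem 4.2 guarantees an answer within the tolerance.
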